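# Sup-norm convergence rates for sparse pivotal estimation beyond mutual incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask regression with $s$ active features, square-root Lasso-type estimators are known to be minimax in sup-norm when the coherence of the design is of order $1/s$. We determine how far this condition can be relaxed for restricted isometry designs with $p$ features and $q$ tasks. For these estimators it cannot be relaxed beyond a constant factor, whatever the regularization and smoothing parameters. Another pivotal estimator tolerates a coherence larger by a factor $(1+q/\log p)^{1/2}$, and no estimator tolerates more. In polynomial time we obtain the factor $(1+q/\log p)^{1/4}$, which is optimal up to logarithms under the bipartite planted clique conjecture. In particular, with enough tasks incoherence is unnecessary.

## 1 Introduction

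The square-root Lasso (Belloni et al., 2011) is *pivotal*: it can be tuned without knowing the noise level. For observations $Y\in\mathbb R^{n\times q}$ and a design $X\in\mathbb R^{n\times p}$, Massias et al. (2020) study two extensions of it:

$$\min_B\ \inf_{\sigma>\underline\sigma}\ \frac{\|Y-XB\|_F^2}{2nq\sigma}+\frac\sigma2+\lambda\|B\|_{2,1},\tag{1}$$

$$\min_B\ \inf_{S\succ0,\ \underline\sigma\,\mathrm{Id}\preceq S\preceq\bar\sigma\,\mathrm{Id}}\ \frac{\|S^{-1/2}(Y-XB)\|_F^2}{2nq}+\frac{\operatorname{Tr}S}{2n}+\lambda\|B\|_{2,1}.\tag{2}$$

For $\underline\sigma=0$ and $\bar\sigma=\infty$ these are the multitask and multivariate square-root Lasso. Other values give their smoothed versions and the ordinary multitask Lasso.

Massias et al. bound the largest squared row error by a multiple of $\sigma^{*2}(q+\log p)/n$, where $\sigma^*$ is the noise level. Besides conditions on the signal, the residuals or the smoothing, they assume *mutual incoherence*: all correlations between features are below $1/(7s)$. When $p\ge2n$, the Welch bound then forces $n\gtrsim s^2$. The minimax lower bound they compare with assumes only bounded sparse eigenvalues. We find the rates for designs that lie between these two assumptions.

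**Related works.** Sup-norm bounds under incoherence go back to Lounici (2008), and to Lounici et al. (2011) and Bunea et al. (2014) for group penalties. Molstad (2022) gives Frobenius bounds for the multivariate square-root Lasso.

For one task, a barrier near $n\approx s^2$ appears in Cai and Guo (2017). Chen et al. (2026) obtain the optimal sup-norm error from $n\asymp s\log p$ samples when the signal is independent of a random design. They also show that $s^2$ samples are needed when both signal and noise may depend on the design. Our design is fixed and our bounds hold for every signal.

Closest to our exponents are Collier and Dalalyan (2019), who estimate the sum of a sparse family of $q$-dimensional Gaussian means. Up to logarithms, they obtain the risk $sq+s^2$ by exhaustive search and $sq+s^2\sqrt q$ by group thresholding. That sum is embedded in our hard design. The testing bounds we then use are standard, and are credited where they appear.

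Our contributions, summarized in Table 1, are as follows.

- We find the minimax sup-norm rate as a function of the coherence, and attain it with a pivotal estimator.
- We find the best rate of Problems (1) and (2). The lower bound holds for all tunings at once.
- We give polynomial-time pivotal estimators that beat this rate, with a support recovery guarantee and a conditional lower bound.

**Table 1.** Order of $n\|\hat B-B^*\|_{2,\infty}^2/\sigma^{*2}$ at coherence $\mu$, where $L=\log p$, $d=q+L$ and $\kappa=\min(\mu^2s^2,s)$. Lower bounds hold under Assumption 3. The one in the middle row is conditional and loses a factor $L^{3/2}$.

| Estimators | Best rate | Of order $d$ when | Incoherence unnecessary when |
|---|---|---|---|
| All | $d+\kappa L$ | $\kappa\lesssim d/L$ | $q\gtrsim s\log p$ |
| Polynomial time | $d+\kappa\sqrt{dL}$ | $\kappa\lesssim\sqrt{d/L}$ | $q\gtrsim s^2\log p$ |
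| (1), or (2) with $q\ge n$ | $d+\kappa d$ | $\kappa\lesssim1$ | never |

**Notation.** We keep $L,d,\kappa$ as in Table 1. The norm $\|\cdot\|$ is the Euclidean or operator norm. The sum and maximum of the row norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. Subscripts select rows, except for the design, where they select columns. A matrix is $s$-sparse if it has at most $s$ nonzero rows, and $\|M\|_{(2s)}=\max_{|W|\le2s}\|M_W\|$. The constants $c,C$ and those in $\lesssim$ are absolute, except that in lower bounds they may depend on $K$ from Assumption 3.

**Model.** We observe $Y=XB^*+E$, with $B^*$ $s$-sparse and $p\ge\max(3s,6)$. The next two assumptions hold throughout.

**Assumption 1.** The noise $E$ has independent $\mathcal N(0,\sigma^{*2})$ entries.

**Assumption 2.** The matrix $\Psi=X^\top X/n$ has unit diagonal, $|\Psi_{jk}|\le\mu$ for $j\ne k$, and $\|\Psi_{WW}-\mathrm{Id}\|\le3/7$ whenever $|W|\le3s$.

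For $\mu\le1/(7s)$ the last condition follows from Gershgorin's theorem, so the designs of Massias et al. are included. For $\mu=1$ only restricted isometry remains.

An estimator *attains the rate $r$* if, for every such $X$, $B^*$ and $\sigma^*$,

$$\mathbb P\big(n\|\hat B-B^*\|_{2,\infty}^2\le r\sigma^{*2}\big)\ge3/4.$$

Our lower bounds allow the estimator to know $\sigma^*$. They alone use the following regime.

**Assumption 3.** We have $s\ge6$, $\mu\ge1/(8s)$, $p\le n^K$ and $\min(n,p)\ge C_0s^3$. Here $K$ is fixed and $C_0=C_0(K)$ is large enough.

### 1.1 Motivation and general proof structure

Correlations carry the error on one row into the other rows. The amount carried is governed by the *operator* norm of the error matrix, whose square can be made of order $q+sL$. An $\ell_{2,1}$ penalty that dominates the noise shrinks each active row by about $\sqrt q$. For a rank-one signal these shifts are aligned, and their squared operator norm is of order $sq$. The main work is to show that no other tuning avoids this loss.

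From now on we divide $Y$ and $E$ by $\sigma^*$, and put $A=X/\sqrt n$ and $\Theta=\sqrt nB^*/\sigma^*$. Thus $Y=A\Theta+E$ with standard Gaussian noise. The estimators of Section 3 commute with rescaling of $Y$, so they can be computed without $\sigma^*$. We write $\Delta=\hat\Theta-\Theta$, and $\mathcal S$ for a set of size $s$ containing the support of $\Theta$.

Upper bounds are proved on an event $\mathcal A$, of probability at least $1-p^{-2}$ by Lemma B.1, on which

$$\|A^\top E\|_{2,\infty}^2\lesssim d,\qquad\|A^\top E\|_{(2s)}^2\lesssim q+sL,\qquad\|E^\top E-n\,\mathrm{Id}\|\lesssim d+\sqrt{nd}.$$

### 1.2 Preliminary lemma

We use the correction $\hat\Theta^+=\hat\Theta+A^\top(Y-A\hat\Theta)$, a simple form of debiasing (Zhang and Zhang, 2014). It satisfies

$$\hat\Theta^+-\Theta=A^\top E+(\mathrm{Id}-\Psi)\Delta.\tag3$$

**Lemma 1.** If $M$ is $2s$-sparse, then $\|(\mathrm{Id}-\Psi)M\|_{2,\infty}^2\le(2\kappa/s)\|M\|^2$.

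*Proof.* A row of $\mathrm{Id}-\Psi$, restricted to the support of $M$, has squared norm at most $\min(2s\mu^2,9/49)\le2\kappa/s$. ∎

### 1.3 Minimax lower bounds

One design serves for all our lower bounds. Let $\gamma=\sqrt\kappa/(6s)$ and $\bar\gamma=\sqrt{1-\gamma^2}$. A *star with $k$ leaves* is the square matrix with columns

$$e_0\quad\text{(the hub)},\qquad\gamma e_0+\bar\gamma e_j,\quad1\le j\le k\quad\text{(the leaves)}.$$

Its coherence is $\gamma\le\mu$. Its isometry constant of order $3s$ is at most $\gamma\sqrt{3s}+3s\gamma^2<3/7$.

Let $N=\lfloor\min(n,p)/8\rfloor$, so that $N\ge s^3$ and $\log N\asymp L$. The design $A^\circ$ is block diagonal, with one *small star* ($s-3$ leaves) and two *large stars* ($N$ leaves each). A last block fills the remaining $n'\ge n/2$ rows and the remaining columns with entries $\pm1/\sqrt{n'}$, and has coherence at most $1/(8s)$.

Random signs give such a block except with probability $p^2e^{-n/(256s^2)}\le1/p$, by Hoeffding's inequality. Hence $\sqrt nA^\circ$ satisfies Assumption 2.

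**Proposition 1.** Under Assumption 3, every attainable rate satisfies $r\gtrsim d+\kappa L$.

*Proof.* First let one hub row of $\Theta$ be standard Gaussian and the other rows zero. The posterior of that row is Gaussian with covariance $\mathrm{Id}/2$. Anderson's inequality gives $3/4\le\mathbb P(\chi_q^2\le2r)$, so $r\gtrsim q$.

Next draw a uniform set $J$ of $s-1$ leaves of the first large star. For a nonzero row vector $z\in\mathbb R^q$, let the only nonzero rows of $\Theta$ be

$$\Theta_j=z/\bar\gamma\quad(j\in J),\qquad\Theta_0=-(s-1)\gamma z/\bar\gamma.\tag4$$

Then $A^\circ\Theta=\mathbf 1_Jz$ and $\|\Theta_0\|>\sqrt\kappa\|z\|/8$. If

$$r\le\kappa\|z\|^2/256,\tag5$$

the test $\|\hat\Theta\|_{2,\infty}^2>r$ distinguishes (4) from $\Theta=0$, with each error probability at most $1/4$.

We conclude by the usual second moment argument (see Collier et al., 2017). Put $\alpha=(\log N)/6$, and let $O$ be the overlap of two independent copies of $J$. Since $\mathbb P(O\ge i)\le(s^2/N)^i\le e^{-2\alpha i}$,

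$$\mathbb E[e^{\alpha O}\mathbf 1_{O\ge1}]\le2N^{-1/6}.\tag6$$

For $\|z\|^2=\alpha$, the chi-square divergence between the two laws of $Y$ is $\mathbb Ee^{\alpha O}-1\le2N^{-1/6}$. Their total variation distance is therefore below $1/2$, and (5) must fail. Thus $r\gtrsim\kappa L$, which also gives $r\gtrsim L$ because $\kappa\ge1/64$. ∎

## 2 Multitask and multivariate square-root Lasso

For Problem (2) we assume $q\ge n$. This contains the range where the probability bound of Massias et al. for that problem is nontrivial.

**Proposition 2.** Let Assumption 3 hold.

(i) Suppose that $\kappa\ge C$ and $q\ge CL$. On the design $A^\circ$ there is an $s$-sparse $B^*$ of rank one for which, with probability at least $4/5$,

$$n\|\hat B-B^*\|_{2,\infty}^2\ge c\kappa q\,\sigma^{*2}$$

simultaneously for all tuning parameters and all solutions of (1), and also of (2) if $q\ge n$.

(ii) Among tuning rules that may depend on $X$, $Y$ and $\sigma^*$, the best rate of (1), and of (2) if $q\ge n$, is of order $d+\kappa d$.

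Setting a large-signal bias against a noise barrier follows Bellec (2018). Blocks that require incompatible tunings appear in Zhang et al. (2017). Both works concern prediction error. Here the effective tuning parameter is a data-dependent matrix, which could cancel the noise at one hub. This is why we use two large stars.

*Proof of (i).* Fix a small absolute constant $\varepsilon$ and assume $\kappa\ge\varepsilon^{-2}$, so that $s\ge\varepsilon^{-2}$. The constants in $\lesssim$ do not depend on $\varepsilon$.

For a star with $k$ leaves, define

$$\ell=e_0-\frac\gamma{\bar\gamma}\sum_{j=1}^ke_j,\qquad h=\|\ell\|=\sqrt{1+k\gamma^2/\bar\gamma^2},\qquad\xi=\ell^\top E/h.$$

The vector $\ell$ is orthogonal to the leaves and has inner product $1$ with the hub. The small star has $h^2\le2$. The large stars have $h=h_N\ge\sqrt\kappa/6$.

The three vectors $\xi$ are independent and standard Gaussian. We work on the event where:

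- these three vectors, and all rows of $E$ in the stars, have norms in $[\sqrt q/2,2\sqrt q]$;
- the vectors $\xi,\xi'$ of the two large stars satisfy $\|\xi-\xi'\|\ge\sqrt q$;
- in each large star, the sum of $E_j/\|E_j\|$ over the leaves has norm at most $5\sqrt N$;
- $\|E\|\le3\sqrt q$ if $q\ge n$.

By Markov's inequality for the third item and Appendix B for the others, this event has probability at least $1-2/25-Cpe^{-cq}\ge4/5$.

Fix a unit row vector $v$. Let $\mathcal S$ consist of the whole small star and the two large hubs, and set $\Theta_j=2h_N\sqrt{\kappa q}\,v$ on $\mathcal S$. Suppose, for a contradiction, that some solution has $\|\Delta\|_{2,\infty}\le\varepsilon\sqrt{\kappa q}$.

Put $R=Y-A\hat\Theta=E-A\Delta$. Lemma A.1 gives $A^\top R=G\Lambda$, where $\Lambda\succeq0$ and $G$ is a subgradient of $\|\cdot\|_{2,1}$ at $\hat\Theta$. On $\mathcal S$ we have $G_j=\hat\Theta_j/\|\hat\Theta_j\|$, so

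$$\|G_j-v\|\le\varepsilon/h_N\le\varepsilon\qquad(j\in\mathcal S).\tag7$$

In any star, the optimality condition reads $R_0=G_0\Lambda$ and $\bar\gamma R_j=(G_j-\gamma G_0)\Lambda$. As $\Delta_0=\ell^\top(E-R)$, we obtain

$$\bar\gamma\Delta_j=E_j-\bar\gamma^{-1}(G_j-\gamma G_0)\Lambda\qquad(1\le j\le k),\tag8$$

$$\Delta_0=h\xi-h^2G_0\Lambda+\frac\gamma{\bar\gamma^2}\sum_{j=1}^kG_j\Lambda.\tag9$$

*Step 1: $\Lambda$ is small along the signal.* In the small star, $\phi=k\gamma/\bar\gamma^2\ge\sqrt\kappa/12$. By (7) and (9),

$$(\phi-2)\|v\Lambda\|\le\varepsilon\sqrt{\kappa q}+3\sqrt q+(\phi+2)\varepsilon\|\Lambda\|.$$

Consequently

$$g:=\max_{j\in\mathcal S}\|G_j\Lambda\|\lesssim\varepsilon(\sqrt q+\|\Lambda\|).\tag{10}$$

*Step 2: $\|\Lambda\|\lesssim\sqrt{\varepsilon q}$.* If $\Lambda$ is a multiple of the identity, then $g=\|\Lambda\|$ and (10) suffices.

Otherwise we are in Problem (2), with $q\ge n$. By (7), $\|G_{\mathcal S}\|\ge\sqrt s/2$, so Lemma A.1 gives $\|\Lambda\|\le3\|R\|/\sqrt s$. Let $u$ be a leading right singular vector of $R$, which is an eigenvector of $\Lambda$. Then

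$$\|R\|^2=\langle Ru,Eu\rangle-\sum_{j=1}^p(G_j\Lambda u)(\Delta_ju).$$

For $j\notin\mathcal S$ we have $\Delta_j=\|\hat\Theta_j\|G_j$, so the corresponding summand is nonnegative. Hence

$$\|R\|^2\le\|E\|^2+2g\sum_{j\in\mathcal S}\|\Delta_j\|.$$

By (8), each leaf of the small star has $\|\Delta_j\|\lesssim\sqrt q+g$. Each of the three hubs has error at most $\sqrt{sq}$. With (10), this gives

$$\|\Lambda\|^2\lesssim q/s+g(\sqrt q+g)\lesssim\varepsilon(q+\|\Lambda\|^2),$$

and the claim follows for small $\varepsilon$.

*Step 3: the leaves of a large star fit the noise.* Put $\Lambda'=\Lambda/\bar\gamma$, $w=\gamma G_0\Lambda'$ and $\rho_j=\bar\gamma\|\hat\Theta_j\|$. Equation (8) becomes

$$G_j(\rho_j\mathrm{Id}+\Lambda')=E_j+w.$$

In particular $\rho_j\ge\|E_j\|-2\|\Lambda'\|\ge\sqrt q/4$. We claim that

$$\Big\|\sum_{j=1}^NG_j\Big\|\lesssim\sqrt N+N\|w\|/\sqrt q.\tag{11}$$

If $\Lambda$ is a multiple of the identity, then $G_j=(E_j+w)/\|E_j+w\|$. This is within $4\|w\|/\sqrt q$ of $E_j/\|E_j\|$, which proves (11).

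Otherwise $q\ge n$. The terms $w(\rho_j\mathrm{Id}+\Lambda')^{-1}$ contribute at most $4N\|w\|/\sqrt q$. For the others, a Neumann series gives

$$\sum_jE_j(\rho_j\mathrm{Id}+\Lambda')^{-1}=\sum_{i\ge0}\Big(\sum_j\rho_j^{-i-1}E_j\Big)(-\Lambda')^i.$$

Its norm is at most $\|E\|\sqrt N\sum_{i\ge0}(4/\sqrt q)^{i+1}\|\Lambda'\|^i\lesssim\sqrt N$. This proves (11) again.

*Step 4: the two large hubs cannot both be accurate.* Put $x=h_NG_0\Lambda$. Divide (9) by $h_N$, and use Step 2, (11) and $\gamma\sqrt N\le h_N$. This gives

$$\|\xi-x\|\lesssim\sqrt\varepsilon(\sqrt q+\|x\|).$$

Since $\|\xi\|\le2\sqrt q$, it follows that $\|\xi-x\|\lesssim\sqrt{\varepsilon q}$. The same holds for the pair $\xi',x'$ of the other large star. By (7), $\|x-x'\|\le2\varepsilon\|\Lambda\|$. Therefore $\|\xi-\xi'\|\lesssim\sqrt{\varepsilon q}$, which contradicts $\|\xi-\xi'\|\ge\sqrt q$ for small $\varepsilon$. ∎

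*Proof of (ii).* If $\kappa<C$ or $q<CL$, then $d+\kappa d\asymp d+\kappa L$ and Proposition 1 gives the lower bound. Otherwise (i) gives it.

For the upper bound, take the multitask Lasso, which satisfies $\Psi\Delta=A^\top E-\tau G$. It solves (1) with $\underline\sigma$ large and (2) with $\underline\sigma=\bar\sigma$, for suitable $\lambda$. Choose $\tau=C\sqrt d$ so that $\tau\ge15\|A^\top E\|_{2,\infty}$ on $\mathcal A$. The inequality $\langle\Delta,\Psi\Delta\rangle\ge0$ then gives $\|\Delta_{\mathcal S^c}\|_{2,1}\le\frac87\|\Delta_{\mathcal S}\|_{2,1}$.

Split $\mathcal S^c$ into blocks $\mathcal S_1,\mathcal S_2,\dots$ of size $s$ (the last may be smaller), in order of decreasing row norm of $\Delta$. With $W=\mathcal S\cup\mathcal S_1$,

$$\sum_{i\ge2}\|\Delta_{\mathcal S_i}\|_F\le\frac{\|\Delta_{\mathcal S^c}\|_{2,1}}{\sqrt s}\le\tfrac87\|\Delta_W\|_F.$$

Since $\|\Psi\Delta\|_{2,\infty}\le2\tau$, Assumption 2 gives $\frac47\|\Delta_W\|_F\le2\tau\sqrt{2s}+\frac{24}{49}\|\Delta_W\|_F$. Thus $\|\Delta_W\|_F\lesssim\tau\sqrt s$. Applying Lemma 1 to $W$ and to each later block yields $\|\Delta\|_{2,\infty}\lesssim\tau(1+\sqrt\kappa)$. ∎

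The example in (i) also satisfies the bounded-signal condition of Massias et al. For their choice $\lambda\asymp(nq)^{-1/2}$, it has $\lambda\|B^*\|_{2,1}/\sigma^*\lesssim\kappa\sqrt N/n\le1$.

## 3 Pivotal estimators beyond incoherence

The estimators of this section use only $X$, $Y$ and $s$. They need no bound on the signal.

### 3.1 A minimax estimator

**Proposition 3.** Let $\hat\Theta$ minimize $\|A^\top(Y-A\Theta')\|_{(2s)}$ over $s$-sparse $\Theta'$. With probability at least $1-1/p$,

$$\|\hat\Theta^+-\Theta\|_{2,\infty}^2\lesssim d+\kappa L.$$

*Proof.* The matrix $\Delta$ is $2s$-sparse. Assumption 2 and minimality give

$$\tfrac47\|\Delta\|\le\|\Psi\Delta\|_{(2s)}\le2\|A^\top E\|_{(2s)}.$$

On $\mathcal A$, (3) and Lemma 1 bound the squared error by a multiple of $d+(\kappa/s)(q+sL)\le2d+\kappa L$. ∎

### 3.2 Studentized pursuit

The next algorithm is hard thresholding pursuit (Foucart, 2011) with normalized scores. Normalization makes the expected noise energy of every score exactly $q$, so that it cancels when scores are compared.

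For $|T|=s$, let $\hat\Theta(T)$ be the least squares estimator supported on $T$. Write $\hat\Theta(T)^+=M(T)Y$, and let $U(T)$ be $M(T)$ with its rows scaled to unit norm. Start from any $T$, and replace it by the indices of the $s$ largest rows of $U(T)Y$. Do this $\lceil s(1+3\log s)\rceil$ times, and return the last set $\hat T$ and $\hat\Theta=\hat\Theta(\hat T)$.

**Proposition 4.** With probability at least $1-1/p$,

$$\|\hat\Theta^+-\Theta\|_{2,\infty}^2\lesssim d+\kappa\sqrt{dL}.$$

On the same event, if $\Theta$ has exactly $s$ nonzero rows, each of norm at least $900(dL)^{1/4}$, then $\hat T$ is its support.

Massias et al. require row norms of order $\sqrt d$ for support recovery. The order $(dL)^{1/4}$ is the one found for orthogonal designs by Butucea et al. (2023).

*Proof.* We use the notation of Lemma A.2 for a step $T\to T'$. Put $k=|\mathcal S\setminus T|$, $l=|J_-|=|J_+|$ and $t=4(k+l)L$. The selection rule gives $\|U_{J_-}Y\|_F\le\|U_{J_+}Y\|_F$. On the event of Lemma B.2, the terms $ql$ cancel and we get

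$$(m_{J_-}-2\sqrt t)^2\le(m_{J_+}+2\sqrt t)^2+4\sqrt{2qlt}+8t.$$

Hence, trivially so if $l=0$,

$$\zeta(T)\le15(dL)^{1/4}\sqrt{k+l}.\tag{12}$$

Since $k+l\le2s$, Lemma A.2 gives $\|\Delta\|^2\lesssim s\sqrt{dL}+q+sL$ on $\mathcal A$. The first claim follows from (3) and Lemma 1.

Under the condition on the row norms, $900(dL)^{1/4}\sqrt{k+l}\le e+e'$. By (12) and Lemma A.2(ii), $e'\le0.76e+0.02(e+e')$, so $e'\le0.8e$. Lemma A.2(iii) with $e_*=0$ gives $\hat T=\mathcal S$. ∎

### 3.3 Small sample sizes

When $n$ is small, the spectrum of the residuals shows where the error is large. We exploit this by repeatedly refitting the worse half of the task directions.

Set $V_0=\mathrm{Id}_q$. Given $V_i$ with $q_i\ge1$ orthonormal columns, run the pursuit on $YV_i$ to get $\hat\Theta_i$, and put $R_i=YV_i-A\hat\Theta_i$. Split an orthonormal eigenbasis of $R_i^\top R_i$ into the $\lfloor q_i/2\rfloor$ leading vectors $Q_i$ and the others $Q_i'$. Set $V_{i+1}=V_iQ_i$. When no column is left, return

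$$\hat\Theta=\sum_i\hat\Theta_iQ_i'(V_iQ_i')^\top.$$

**Proposition 5.** With probability at least $1-1/p$,

$$\|\hat\Theta^+-\Theta\|_{2,\infty}^2\lesssim d+\frac\kappa s\big(d+sL+\sqrt{nd}\big)\log(2q).$$

*Proof.* Work on $\mathcal A$, and put $\Delta_i=\hat\Theta_i-\Theta V_i$. Lemma A.2 is deterministic, so it applies with the noise $EV_i$. The selection rule and part (i) of that lemma give

$$\zeta(T)\le\|U_{J_-}EV_i\|_F+\|U_{J_+}EV_i\|_F\le4\sqrt{q_i}\,\|A^\top E\|_{(2s)}.$$

Therefore $\|\Delta_i\|_F^2\lesssim q_i(q+sL)$. The eigenvalue of $\Delta_i^\top\Delta_i$ of index $\lfloor q_i/2\rfloor+1$, in decreasing order, is thus $O(q+sL)$.

Put $x=C(d+sL+\sqrt{nd})$. Expanding $\|R_iu\|^2=\|EV_iu-A\Delta_iu\|^2$ for unit vectors $u$ gives

$$\tfrac12\Delta_i^\top\Delta_i-x\,\mathrm{Id}\preceq R_i^\top R_i-n\,\mathrm{Id}\preceq\tfrac32\Delta_i^\top\Delta_i+x\,\mathrm{Id}.$$

By the right inequality and monotonicity of eigenvalues, the middle matrix is at most $O(x)$ on the span of $Q_i'$. By the left inequality, $\|\Delta_iQ_i'\|^2\lesssim x$.

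There are at most $1+\log_2q$ blocks $V_iQ_i'$, and together they form an orthogonal matrix. Lemma 1 gives

$$\|(\mathrm{Id}-\Psi)\Delta\|_{2,\infty}^2\le\frac{2\kappa}s\sum_i\|\Delta_iQ_i'\|^2,$$

and (3) concludes. ∎

A random sign design with $n\ge CsL$ satisfies Assumption 2 with $\mu\lesssim\sqrt{L/n}$, with high probability (Foucart and Rauhut, 2013, Theorem 9.2, and Hoeffding's inequality). On such a design, Proposition 5 gives the rate $d$ for every signal, in polynomial time, as soon as

$$n\gtrsim sL\,(1+sL/d)\log^2(2q).$$

For $q\gtrsim sL$ this is linear in $s$ up to logarithms, whereas incoherence requires a quadratic sample size.

## 4 Computational lower bounds

Under Assumption 3 the sample size is too large for Proposition 5 to help. We give two kinds of evidence that Proposition 4 is then the limit of polynomial time. As is customary, algorithms may use real arithmetic and sample Gaussian variables.

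**Assumption 4** (bipartite planted clique; Brennan and Bresler, 2020). Let $N,q\to\infty$ be polynomially related, with $k=o(\sqrt N)$ and $k'=o(\sqrt q)$. Consider testing a uniform matrix in $\{0,1\}^{N\times q}$ against one in which a uniform $k\times k'$ submatrix has been set to $1$. No randomized polynomial-time test has total error at most $2/3$ for all large $N$.

**Proposition 6.** Let Assumption 3 hold.

(i) Under Assumption 4, if $n,p,q\to\infty$ are polynomially related, no polynomial-time estimator attains a rate $r=o(\kappa\sqrt q/L)$.

(ii) Unconditionally, for each $D\ge1$ there is a prior on $s$-sparse matrices, all with $\|\Theta\|_{2,\infty}^2\gtrsim\kappa L\sqrt{q/D}$, such that on $A^\circ$ every polynomial $f$ of degree at most $D$ satisfies

$$|\mathbb E_1f(Y)-\mathbb E_0f(Y)|^2\le2N^{-1/6}\operatorname{Var}_0f(Y).$$

Here $\mathbb E_1$ refers to the prior and $\mathbb E_0$ to $\Theta=0$.

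For $D\asymp L$, the size in (ii) is $\kappa\sqrt{qL}$. Together with Proposition 1, this matches Proposition 4 including the logarithm.

*Proof.* For (i), we turn bits into Gaussians as in Ma and Wu (2015). Let $\varphi$ be the standard Gaussian density and $\nu^{-2}=64\log(pq)$. Let $f_1$ be the density of $\mathcal N(\nu,1)$ conditioned on being at most $1/(2\nu)$. The discarded mass is at most $e^{-1/(32\nu^2)}=(pq)^{-2}$, and $f_1\le2\varphi$. So $f_0=2\varphi-f_1$ is a density, and both can be sampled by rejection from $\varphi$.

Take an instance with $k=s-1$ and $k'=\lceil256r/(\kappa\nu^2)\rceil=o(\sqrt q)$. Replace each bit $b$ by a draw from $f_b$. Use the result as the rows of $Y$ at the leaves of the first large star, and fill the other rows with standard noise. Draw the last block of $A^\circ$ at random.

A uniform instance yields exactly the model $\Theta=0$. A planted instance yields, within total variation $1/(pq)$, the model (4) with $z$ equal to $\nu$ times the indicator of the planted columns. Condition (5) holds, so the estimator gives a test with total error $1/2+o(1)$. This contradicts Assumption 4.

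For (ii), we follow the calculation for sparse PCA of Ding et al. (2019). Use (4) with $z$ a uniform sign vector, scaled so that $\|z\|^2=\alpha\sqrt{q/D}$. By Kunisky et al. (2019, Theorem 2.6), the largest ratio of the squared mean difference to the null variance is

$$\sum_{i=1}^D\frac{\mathbb E\langle\mathbf 1_Jz,\mathbf 1_{J'}z'\rangle^i}{i!}=\sum_{1\le i\le D/2}\frac{\mathbb EO^{2i}}{(2i)!}\,\mathbb E\langle z,z'\rangle^{2i},$$

where primes denote independent copies. By (6), $\mathbb EO^{2i}/(2i)!\le2N^{-1/6}\alpha^{-2i}$. Comparison with Gaussian moments gives $\mathbb E\langle z,z'\rangle^{2i}\le(i\|z\|^4/q)^i\le(\alpha^2/2)^i$. Summing proves the claim. ∎

**Conclusion.** Coherence of order $1/s$ is exactly what Problems (1) and (2) need to reach the rate $q+\log p$. With many tasks this requirement comes from the estimators, and neither tuning nor smoothing removes it. Under restricted isometry alone, their sup-norm error exceeds the minimax error by a factor of order $\sqrt s$ once $q\gtrsim s\log p$. Our lower bounds are worst-case over designs and use Assumption 3, and our estimators need an upper bound on the sparsity. We have not determined the best rate of Problem (2) for $q<n$.

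## References

- Bellec (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Belloni, Chernozhukov, Wang (2011). Square-root Lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*.
- Bouchot, Foucart, Hitczenko (2016). Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.*
- Brennan, Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
- Bunea, Lederer, She (2014). The group square-root Lasso. *IEEE Trans. Inf. Theory*.
- Butucea, Mammen, Ndaoud, Tsybakov (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*
- Cai, Guo (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.*
- Chen, Li, Tian, Zhu (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.
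- Collier, Comminges, Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*
- Collier, Dalalyan (2019). Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. *Electron. J. Stat.*; arXiv:1712.05495.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Ding, Kunisky, Wein, Bandeira (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
- Foucart (2011). Hard thresholding pursuit. *SIAM J. Numer. Anal.*
- Foucart, Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*.
- Kunisky, Wein, Bandeira (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Laurent, Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
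- Lewis (1995). The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*
- Lounici (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.*
- Lounici, Pontil, van de Geer, Tsybakov (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*
- Ma, Wu (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Massias, Bertrand, Gramfort, Salmon (2020). Support recovery and sup-norm convergence rates for sparse pivotal estimation. *AISTATS*; arXiv:2001.05401.
- Molstad (2022). New insights for the multivariate square-root lasso. *JMLR*; arXiv:1909.05041.
- Zhang, Wainwright, Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*
- Zhang, Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*.

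## A Technical lemmas

**Lemma A.1.** Every solution of (1) or (2), with residual $R$, satisfies $A^\top R=G\Lambda$ for some $G\in\partial\|\cdot\|_{2,1}(\hat\Theta)$ and some $q\times q$ matrix $\Lambda\succeq0$. For (1), $\Lambda$ is a multiple of the identity. For (2), either the same is true, or the leading right singular vectors of $R$ are eigenvectors of $\Lambda$ and

$$\|\Lambda\|\,\|G_{\mathcal S}\|\le\|A_{\mathcal S}\|\,\|R\|.$$

*Proof.* If $R=0$, take $\Lambda=0$. Otherwise the gradient of the datafit in (1) is a positive multiple of $R$, which settles that problem.

Let $[x]$ be $x$ clipped to the interval $[\sqrt q\,\underline\sigma,\sqrt q\,\bar\sigma]$. Up to a positive factor and an additive constant, the datafit in (2) is $\sum_i\omega(x_i)$. Here the $x_i$ are the singular values of $R$, and $\omega$ is convex and even with $\omega'(x)=x/[x]$ for $x>0$.

Every subgradient $Z$ shares a singular value decomposition with $R$, with diagonal entries in $\partial\omega(x_i)$ (Lewis, 1995). Thus $R=Z\Sigma$, where $\Sigma$ is $(R^\top R)^{1/2}$ with its eigenvalues clipped. Optimality gives $A^\top Z=\tau G$ for some $\tau\ge0$, and we take $\Lambda=\tau\Sigma$.

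If $\Lambda$ is not a multiple of the identity, then $\|R\|>\sqrt q\,\underline\sigma$. As $\omega'$ is nondecreasing, $\|Z\|=\|R\|/\|\Sigma\|$. Hence $\|\Lambda\|\|G_{\mathcal S}\|=\|\Sigma\|\|A_{\mathcal S}^\top Z\|\le\|A_{\mathcal S}\|\|R\|$. ∎

For a step $T\to T'$ of the pursuit, write $U=U(T)$ and

$$e=\|\Theta_{T^c}\|_F,\qquad e'=\|\Theta_{T'^c}\|_F,\qquad J_-=\mathcal S\setminus T',\qquad J_+=T'\setminus\mathcal S,$$

$$m_J=\|U_JA\Theta\|_F,\qquad\zeta(T)=\max(m_{J_-}-m_{J_+},0).$$

The next lemma adapts the contraction argument of Foucart (2011). Iteration counts that do not depend on the signal appear in Bouchot et al. (2016).

**Lemma A.2.** The following hold for any noise matrix $E$.

(i) If $|J|\le s$, then $\|U_J\|^2\le2$ and $\|U_JE\|\le2\|A^\top E\|_{(2s)}$.

(ii) We have $e'\le0.76e+1.2\zeta(T)\le\max(0.8e,24\zeta(T))$.

(iii) If $e_*\ge0$ and $e'\le\max(0.8e,e_*)$ at every step, then the last set has $e\le e_*$.

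(iv) We have $\|\hat\Theta(T)-\Theta\|\le1.2e+2\|A_T^\top E\|$, and likewise in Frobenius norm.

*Proof.* Put $\delta=3/7$ and $\beta=\sqrt{1-\delta^2}$. On $[1-\delta,1+\delta]$ we have $2-x\le1/x\le(2-x)/\beta^2$. Hence the diagonal of $\Psi_{WW}^{-1}$ lies in $[1,\beta^{-2}]$ whenever $|W|\le3s$.

On $T$, the rows of $M(T)$ are those of $\Psi_{TT}^{-1}A_T^\top$, and have norms in $[1,1/\beta]$. Off $T$, they are the columns of $A$ projected orthogonally to the span of $A_T$. By the Schur complement formula, they have norms in $[\beta,1]$.

(i) These two families of rows are orthogonal to each other. So $\|U_J\|^2\le\max\{(1-\delta)^{-1},(1+\delta)/\beta^2\}=7/4$. The rows of $U_J$ lie in the span of $A_{T\cup J}$, and the projection of $E$ on that span has norm at most $\sqrt{7/4}\,\|A^\top E\|_{(2s)}$.

(ii) Let $\bar\Delta$ be the error of $\hat\Theta(T)$ when $E=0$. Since $(\Psi\bar\Delta)_T=0$, we have $\|\bar\Delta_T\|_F\le\delta\|\bar\Delta\|_F$. Hence $\|\bar\Delta\|_F\le e/\beta$.

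By (3), $M(T)A\Theta=\Theta+H$ with $H=(\mathrm{Id}-\Psi)\bar\Delta$, and $\|H_{\mathcal S\cup T\cup T'}\|_F\le\delta e/\beta$. The bounds on the row norms give $m_{J_-}\ge\beta(e'-\|H_{J_-}\|_F)$ and $m_{J_+}\le\|H_{J_+}\|_F/\beta$. By Cauchy–Schwarz,

$$e'\le\sqrt{1+\beta^{-4}}\,\frac\delta\beta\,e+\frac{\zeta(T)}\beta\le0.76e+1.2\zeta(T).$$

(iii) Once $e\le e_*$, this remains true. If it never happens, all values of $e$ are positive and each is at most $0.8$ times the previous one. Each lies in one of the $s$ intervals $[\|\Theta_j\|,\sqrt s\|\Theta_j\|]$, $j\in\mathcal S$. An interval holds at most $1+3\log s$ of them, which contradicts the number of steps.

(iv) The error is $\bar\Delta$ plus the matrix $\Psi_{TT}^{-1}A_T^\top E$ placed on the rows $T$. ∎

## B Concentration inequalities

We use two standard facts. For independent standard Gaussians $g_i$ and weights $a_i\ge0$, Laurent and Massart (2000, Lemma 1) give

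$$\mathbb P\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>2\|a\|\sqrt t+2\|a\|_\infty t\Big)\le2e^{-t}.\tag{13}$$

For a standard Gaussian $m\times q$ matrix $\Gamma$, Davidson and Szarek (2001, Theorem II.13) give

$$\mathbb P\Big(\sup_{\|u\|=1}\big|\|\Gamma u\|-\sqrt m\big|>\sqrt q+t\Big)\le2e^{-t^2/2}.\tag{14}$$

**Lemma B.1.** With suitable constants in its definition, $\mathcal A$ has probability at least $1-p^{-2}$.

*Proof.* For $|W|\le2s$, the matrix $A_W^\top E$ has the law of $\Psi_{WW}^{1/2}\Gamma$. Apply (14) with $t=C\sqrt{|W|L}$ and a union bound over the sets of size $1$ and $2s$. Then apply (14) to $E$ with $t=C\sqrt L$. ∎

**Lemma B.2.** With probability at least $1-p^{-2}$, the following holds for all $|T|=s$ and all $J$ with $1\le l=|J|\le s$. With $k=|\mathcal S\setminus T|$ and $t=4(k+l)L$,

$$\big|\|U_JY\|_F^2-m_J^2-ql\big|\le4m_J\sqrt t+2\sqrt{2qlt}+4t.$$

*Proof.* Fix $T$ and $J$. By Lemma A.2(i), $\langle U_JA\Theta,U_JE\rangle$ is a centered Gaussian variable with variance at most $2m_J^2$. The variable $\|U_JE\|_F^2$ is a weighted chi-square sum, with weights at most $2$ that add up to $ql$. By the Gaussian tail bound and (13), the inequality fails with probability at most $4e^{-t}$.

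There are at most $p^{2k+l}$ pairs $(T,J)$ with given $k$ and $l$. For $p\ge6$, the total failure probability is at most $4\sum_{k\ge0,\,l\ge1}p^{-2k-3l}\le p^{-2}$. ∎
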